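# RIGIDITY OF ϕ-ASYMPTOTICALLY NONEXPANSIVE AND RELATED MAPPINGS FOR TYPICAL NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable, uniformly convex and uniformly smooth real Banach space of dimension at least three. We show that two classes of mappings from the theory of hybrid algorithms degenerate for a residual set of equivalent norms on $E$, all of them uniformly convex and uniformly smooth. First, every ϕ-asymptotically nonexpansive mapping of $E$ is, on each sphere about the origin, either constant or a multiple of the identity. Second, let $T$ be a uniformly Lipschitzian quasi-ϕ-asymptotically nonexpansive mapping of $E$ whose fixed point set has an interior point or meets the closed convex hull of every orbit. Then this set is $E$, a ball about the origin, or part of a line through the origin. When $E$ is a Hilbert space, both conclusions hold for some norms whose moduli of convexity and smoothness miss quadratic order by at most a prescribed, arbitrarily slowly growing factor. Both fail when the two moduli are of quadratic order.

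*2020 Mathematics Subject Classification.* 47H09, 47H10, 46B03, 46B20.

*Key words and phrases.* ϕ-asymptotically nonexpansive mapping, generalized projection, hybrid algorithm, Baire category, renorming.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Let $T$ map a closed convex set $C\subset E$ into itself, and let $F(T)$ be its fixed point set. One calls $T$ *ϕ-asymptotically nonexpansive* if
$$\phi(T^nx,T^ny)\le k_n\phi(x,y)\qquad(x,y\in C,\ n\ge1) \tag{1.1}$$
for some numbers $k_n\ge1$ tending to $1$. It is *quasi-ϕ-asymptotically nonexpansive* if $F(T)\ne\emptyset$ and (1.1) is required only for $x\in F(T)$. It is *uniformly Lipschitzian* if its powers have a common Lipschitz constant.

In a Hilbert space $\phi(x,y)=\|x-y\|^2$, and (1.1) defines the class that Goebel and Kirk [7] introduced in 1972. In 2003, Nakajo and Takahashi [12] proved strong convergence of a hybrid projection algorithm for nonexpansive mappings of Hilbert spaces. In 2006, Kim and Xu [9] did the same for the class of Goebel and Kirk. Matsushita and Takahashi [11] carried the method to Banach spaces by means of $\phi$ and Alber's generalized projection $\Pi$ [1].

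In 2009, Zhang and Su [15] considered both classes above and obtained the following result.

**Theorem ZS.** *Suppose that $C$ is bounded, and that $T_i:C\to C$, $i\in I$, are uniformly Lipschitzian quasi-ϕ-asymptotically nonexpansive mappings with $F=\bigcap_iF(T_i)\neq\emptyset$. If its parameters satisfy $\limsup\alpha_n<1$ and $\beta_n\to1$, then the modified hybrid algorithm* [15, (3.1)] *converges strongly to $\Pi_Fx_0$.*

The same hypotheses on the mappings recur in later work, for example in [2]. Such theorems are meant to extend the Hilbert space theory to every uniformly convex and uniformly smooth norm. In a Hilbert space, every nonexpansive mapping satisfies (1.1), and every nonempty closed convex set is the fixed point set of one. This raises two questions for other norms. Which mappings satisfy (1.1)? Which sets $F$ can occur in Theorem ZS?

We study these questions for typical norms in the sense of Baire category, assuming that $E$ is separable and $\dim E\ge3$. We define a class of uniformly convex and uniformly smooth norms, called *faceted*, and prove the following.

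1. The faceted norms are residual among all equivalent norms (Theorem 3.1). On a Hilbert space there are faceted norms whose moduli are as close to quadratic order as we please (Theorem 3.2).
2. For a faceted norm, a mapping of $E$ with $\phi(Tx,Ty)\le k\phi(x,y)$ for some $k$ is constant or a multiple of the identity on each sphere about the origin (Theorem 3.3). Mappings of these two kinds exist for every norm.
3. For a faceted norm, let $T$ be a uniformly Lipschitzian quasi-ϕ-asymptotically nonexpansive self-mapping of $E$ or of a ball about the origin. Suppose that $F(T)$ has an interior point or meets the closed convex hull of every orbit. Then $F(T)$ is $E$, a ball about the origin, or part of a line through the origin (Corollaries 3.6 and 3.7). Theorem 3.5 is a local version for other domains.

In particular, for a typical norm, neither a half-space nor a ball with nonzero centre is the fixed point set of a uniformly Lipschitzian quasi-ϕ-asymptotically nonexpansive mapping of $E$.

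Category methods for norms and convex bodies go back to Klee [10]. Zamfirescu [14] showed that the curvature of a typical convex surface vanishes almost everywhere, and Fabian, Zajíček and Zizler [6] treated rotundity of typical norms on Banach spaces. From this work we take the idea that a typical norm is extremely close to norms with flat pieces and corners. The nearest rigidity results known to us are those of Bellenot [5] and Jarosz [8] on renormings with only trivial linear isometries. The mappings considered here are nonlinear, need not be injective, and satisfy only one-sided inequalities.

## 2. Preliminaries

Throughout, $E$ is separable, $\dim E\ge3$, and $|\cdot|$ is a fixed uniformly convex and uniformly smooth norm on $E$. Its dual norm is also written $|\cdot|$, and $\operatorname{dist}$ refers to $|\cdot|$. The set $\mathcal N$ of equivalent norms is complete for the metric
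$$\rho(M,N)=\sup_{x\ne0}\bigl|\log (M(x)/N(x))\bigr|.$$
Let $\mathcal U\subset\mathcal N$ consist of the norms that are both uniformly convex and uniformly smooth. For $N\in\mathcal N$ put
$$\Delta_N(x,y)=\tfrac12N(x)^2+\tfrac12N(y)^2-N\bigl(\tfrac{x+y}2\bigr)^2 .$$
If $N$ is smooth, $J_N$ and $\phi_N$ have the obvious meaning. Subscripts are omitted for the norm $\|\cdot\|\in\mathcal U$ under study. Spheres and balls about the origin refer to this norm, and $S_r=\{x:\|x\|=r\}$.

By convexity, $s\mapsto\Delta_N(x,x+sh)$ is nondecreasing for $s\ge0$. The norm $N$ is uniformly convex if and only if, on bounded sets, $\Delta_N(x,y)$ is bounded away from $0$ whenever $|x-y|$ is. The triangle inequality and the subgradient inequality at $y$ give
$$\phi(x,y)\ge2\Delta(x,y)\ge\tfrac12(\|x\|-\|y\|)^2. \tag{2.1}$$
Direct calculation gives
$$\phi\bigl(x,\tfrac{x+y}2\bigr)+\phi\bigl(y,\tfrac{x+y}2\bigr)=2\Delta(x,y), \tag{2.2}$$
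$$\phi(ru,sv)=(r-s)^2+rs\,\phi(u,v)\qquad(u,v\in S_1,\ r,s\ge0). \tag{2.3}$$

Let $\mathcal Q_B$ be the set of norms $N$ with
$$B^{-1}|x-y|^2\le\Delta_N(x,y)\le B|x-y|^2\qquad(x,y\in E),$$
and let $\mathcal Q=\bigcup_B\mathcal Q_B\subset\mathcal U$. These are the norms, if any, whose two moduli are of quadratic order. An upper bound of this form is equivalent to Lipschitz continuity of $J_N$.

For a nonempty closed convex set $F$, the generalized projection $\Pi_Fx$ is the minimizer of $\phi(\cdot,x)$ on $F$. By [1], $\Pi_F$ is continuous, $\phi(p,\Pi_Fx)\le\phi(p,x)$ for $p\in F$, and
$$\langle\Pi_Fx-\Pi_Fy,J\Pi_Fx-J\Pi_Fy\rangle\le\langle\Pi_Fx-\Pi_Fy,Jx-Jy\rangle. \tag{2.4}$$

We shall use two conditions on a mapping $T:C\to C$.

**(L)** There is $L\ge1$ with $|T^nx-p|\le L|x-p|$ for all $x\in C$, $p\in F(T)$ and $n\ge1$.

**(H)** For every $x\in C$, the closed convex hull of $\{T^nx:n\ge1\}$ meets $F(T)$.

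Uniformly Lipschitzian mappings satisfy (L). Condition (H) holds if every orbit has a weak cluster point in $F(T)$. This is so for retractions. It is also so when the orbits are bounded, $T^{n+1}x-T^nx\to0$ for each $x$, and $I-T$ is demiclosed at $0$.

**Example 1.** Let $g:[0,\infty)\to[0,\infty)$ be $1$-Lipschitz and let $e\in S_1$. By (2.3), the mapping $Tx=g(\|x\|)e$ satisfies $\phi(Tx,Ty)\le\phi(x,y)$. If $g(0)=0$, so does $Tx=g(\|x\|)x/\|x\|$, with $T0=0$. This includes the radial retraction onto a ball about the origin, which is $2$-Lipschitz and equals the generalized projection onto that ball.

**Example 2.** Let $F=\{se:s\in I\}$, where $e\in S_1$ and $I$ is a closed interval. Then $\Pi_Fx=s(x)e$, where $s(x)$ is the point of $I$ nearest to $\langle e,Jx\rangle$. Let $s\in I$ and $\delta=\|x-se\|$. If $\delta\ge|s|$, then $|\langle e,Jx\rangle-s|\le3\delta$. If $\delta<|s|$, then
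$$|s\langle e,Jx\rangle-s^2|=\bigl|\|x\|^2-s^2-\langle x-se,Jx\rangle\bigr|\le5|s|\delta .$$
Hence $\Pi_F$ satisfies (L).

**Example 3.** Let $\|\cdot\|\in\mathcal Q$. By (2.1) and (2.2), $\phi(x,y)$ is comparable to $\|x-y\|^2$, so every strict contraction is ϕ-asymptotically nonexpansive. By (2.4), every $\Pi_F$ is Lipschitz. Thus every nonempty closed convex set is the fixed point set of a uniformly Lipschitzian quasi-ϕ-asymptotically nonexpansive mapping satisfying (H).

We need the following lemmas.

**Lemma 2.1** ([15, Lemma 2.4]). *The fixed point set of a continuous quasi-ϕ-asymptotically nonexpansive self-mapping of a closed convex set is closed and convex.*

**Lemma 2.2** ([13, Chapter 2]). *A continuous convex function on a reflexive space is Fréchet differentiable on a dense set. If it is Fréchet differentiable at $p$, then its subgradients at $x$ converge in norm to its derivative at $p$ as $x\to p$.*

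The next proof adapts the classical argument for sequences that are Fejér monotone with respect to a set with interior; see [4, Chapter 5].

**Lemma 2.3.** *Let $T$ be as in Lemma 2.1. If $F(T)$ has an interior point, then every orbit converges strongly to a fixed point. In particular,* (H) *holds.*

*Proof.* Suppose that $o+h\in F(T)$ whenever $\|h\|\le r$. Put $x_n=T^nx$ and $a_n=\phi(o,x_n)$. Since $a_{n+j}\le k_ja_n$, the sequence $\{a_n\}$ converges to its infimum $a$, and $\{x_n\}$ is bounded. So there is a constant $R$ such that, for $\|h\|\le r$,
$$a_{n+j}-a_n+2\langle h,Jx_n-Jx_{n+j}\rangle=\phi(o+h,x_{n+j})-\phi(o+h,x_n)\le(k_j-1)R .$$
Therefore $2r\limsup_j\|Jx_n-Jx_{n+j}\|\le a_n-a$, and $\{Jx_n\}$ is a Cauchy sequence. The continuity of $J^{-1}$ and of $T$ gives the assertion. □

**Lemma 2.4.** (a) *$\mathcal U$ is residual in $\mathcal N$.*

(b) *If $N$ is uniformly smooth and smooth norms $M$ tend to $N$, then $J_M\to J_N$ uniformly on bounded sets.*

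*Proof.* (a) We recall the argument of [6]. Let $O_j$ be the set of norms $M$ such that
$$\sup_{|x|\le1}\bigl|M(x)^2-N(x)^2-i^{-1}|x|^2\bigr|<i^{-2}$$
for some $N\in\mathcal N$ and $i\ge j$. This set is open and dense. If $M\in\bigcap_jO_j$, then $\Delta_M\ge i^{-1}\Delta_{|\cdot|}-2i^{-2}$ on the unit ball of $|\cdot|$ for infinitely many $i$. So $M$ is uniformly convex. Passing to the dual norm is an isometry onto the corresponding space of norms on $E^*$, so the uniformly smooth norms are residual too.

(b) For $s>0$ and $|h|\le1$ we have $2s\langle h,J_Mx\rangle\le M(x+sh)^2-M(x)^2$. Let $M\to N$ and then $s\to0$. The right side, divided by $2s$, tends to $\langle h,J_Nx\rangle$, uniformly for $|h|\le1$ and bounded $x$. □

The next lemma uses averaging of norms in the manner of Asplund [3].

**Lemma 2.5.** *Let $N\in\mathcal Q_B$, $0<\sigma,\varepsilon<1$, and $N\le N'\le(1+\varepsilon)N$. Then some $M\in\mathcal Q_{10B/\sigma}$ satisfies $\rho(M,N')<\sigma\varepsilon$.*

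*Proof.* Put $\lambda=\sigma/10$ and define a norm $G$ by
$$G(x)^2=\inf\{(1-\lambda)N'(y)^2+\lambda N(z)^2:\ (1-\lambda)y+\lambda z=x\}.$$
Taking $y=z=x$ gives $G\le N'$. The Cauchy–Schwarz inequality, applied to $N'(x)\le(1-\lambda)N'(y)+\lambda(1+\varepsilon)N(z)$, gives $N'^2\le(1+3\lambda\varepsilon)G^2$. Given $x$ and $x'$, use for both a vector $y$ that is almost optimal for their midpoint. This gives $\Delta_G(x,x')\le B\lambda^{-1}|x-x'|^2$. Hence $M^2=(1-\lambda)G^2+\lambda N^2$ defines a norm in $\mathcal Q_{B/\lambda}$, and $(1-5\lambda\varepsilon)N'^2\le M^2\le N'^2$. □

We now define the norms to which our theorems apply. Fix countable dense subsets $D$ and $D^*$ of the unit spheres of $(E,|\cdot|)$ and of its dual. Put $A_m=\{x:1/m\le|x|\le m\}$.

**Definition 2.6.** A norm $\|\cdot\|\in\mathcal U$ is *faceted* if the following hold for every integer $m\ge1$.

**(P1)** Let $a,b\in D$ be linearly independent and let $\Sigma=\mathbb R\cdot[a,b]$. There are $\delta>0$ and points $v_0,\dots,v_K$ in the cone $(0,\infty)\cdot[a,b]$, with $v_0$ on the ray of $a$ and $v_K$ on the ray of $b$, such that:

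- (i) $\bigl|\|v\|-1\bigr|<1/m$ on each segment $[v_{i-1},v_i]$;
- (ii) $\Delta(v_{i-1},v_i)<\delta/m$ for each $i$;
- (iii) $\Delta(u,w)<\delta$ implies $\bigl|\|u\|-\|w\|\bigr|<1/(mK)$. If also $|u|\le m$ and $\operatorname{dist}(u,\Sigma)\ge2/m$, it implies $|u-w|<1/(mK)$.

**(P2)** Let $\ell\in D^*$. There are $t\in(0,1/m)$ and $c>0$ such that $\phi(q,u)\ge\phi(q,x)+c$ whenever
$$x\in A_m,\quad|u-x|\le mt,\quad\ell(x)\ge t,\quad\ell(u)\le-t,\quad|q|\le m,\quad\ell(q)\ge1/m .$$

**(P3)** Let $e\in D$. There are $N\in\mathcal U$ with $\rho(N,\|\cdot\|)<1/m$, and $t\in(0,1/m)$, $c>0$, such that $\phi(p,u)\ge\phi(p,p+te)+c$ whenever
$$p\in A_m,\quad\langle e,J_Np\rangle=0,\quad|u-p|\le2t,\quad\operatorname{dist}(u-p,\mathbb Re)\ge t/m .$$

Informally, at suitable small scales the unit sphere looks polygonal along a given arc, creased along a given hyperplane, and cylindrical in a given direction. The definition consists of countably many conditions, one for each choice of the parameters.

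**Lemma 2.7.** *Fix one of these conditions. Every neighbourhood $V$ of a norm $N\in\mathcal U$ contains a nonempty open set $O$ such that all norms in $O\cap\mathcal U$ satisfy the condition. If $N\in\mathcal Q$, then $O$ can be chosen to meet $\mathcal Q_B$, where $B$ does not depend on $V$.*

*Proof.* For small $\varepsilon>0$ we construct a norm $N'$, with $N'\to N$ as $\varepsilon\to0$. We take for $O$ a ball about $N'$ of radius at most $\varepsilon$. Implied constants depend only on $N$ and the parameters of the condition. On the bounded sets used below,
$$\Delta_M-\Delta_{N'}=O(\rho(M,N')). \tag{2.5}$$

*Condition* (P1). Let $\Gamma$ be the arc of $N$-unit vectors in $(0,\infty)\cdot[a,b]$. Choose finitely many $w_j\in\Gamma$ so that the functionals $\ell_j=J_Nw_j$ satisfy $(1+\varepsilon)\max_j\ell_j\ge1$ on $\Gamma$. Put
$$N'(x)=\max\{N(x),\,(1+\varepsilon)\max_j|\ell_j(x)|\}.$$
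Then $N\le N'\le(1+\varepsilon)N$. The $N'$-unit vectors of the cone form a polygonal arc. Its vertices $v_0,\dots,v_K$ satisfy $\Delta_{N'}(v_{i-1},v_i)=0$.

If $N'(u)>N(u)$, then $|\ell_j(u)|>N(u)/(1+\varepsilon)$ for some $j$. By uniform convexity, $u/N(u)$ is then close to $\pm w_j$. So for small $\varepsilon$ we have $N'=N$ on $\{u:|u|\le m+1,\ \operatorname{dist}(u,\Sigma)\ge1/m\}$. Put
$$\delta=\min\Bigl\{\frac1{4m^2K^2},\ \frac12\inf\Bigl\{\Delta_N(u,w):|u|\le m,\ |u-w|=\frac1{mK}\Bigr\}\Bigr\}>0 .$$
Let $M\in\mathcal U$, with $\rho(M,N')$ less than a sufficiently small constant multiple of $\delta$. Then (i) holds, and (ii) follows from (2.5). The first part of (iii) follows from (2.1). By (2.5) again, $\Delta_M(u,w)\ge\delta$ when $|u|\le m$, $\operatorname{dist}(u,\Sigma)\ge2/m$ and $|u-w|=1/(mK)$. By monotonicity this persists for larger $|u-w|$, which proves (iii).

If $N\in\mathcal Q$, then $2-2\ell_j(w)=\phi_N(w,w_j)=O(|w-w_j|^2)$ on $\Gamma$, so $O(\varepsilon^{-1/2})$ points $w_j$ suffice. Then $K=O(\varepsilon^{-1/2})$, and $\delta$ is at least a constant multiple of $\varepsilon$. So $O$ can be given radius $\sigma\varepsilon$, with $\sigma$ independent of $\varepsilon$, and Lemma 2.5 applies.

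*Condition* (P2). For $0<\tau<t<\varepsilon$ define uniformly smooth norms by
$$H=(\ell^2+\tau^2N^2)^{1/2},\qquad G=N+\varepsilon H,\qquad N'^2=\tfrac12(N^2+G^2).$$
We have $J_{N'}=\frac12(N\nabla N+G\nabla G)$ and
$$\nabla H(x)=\frac{\ell(x)\ell+\tau^2J_Nx}{H(x)} .$$
For bounded $x$ with $|\ell(x)|\ge t$, this equals $(\operatorname{sgn}\ell(x))\ell+O(\tau/t)$. Let $\eta(t)$ be the supremum of $|\nabla N(u)-\nabla N(x)|$ over $x\in A_m$ and $|u-x|\le mt$. It tends to $0$ with $t$. For $x,u,q$ as in (P2),
$$\begin{aligned}\phi_{N'}(q,u)-\phi_{N'}(q,x)&=N'(u)^2-N'(x)^2+2\langle q,J_{N'}x-J_{N'}u\rangle\\&=2\varepsilon G(x)\ell(q)+O\bigl(t+\eta(t)+\varepsilon\tau/t\bigr).\end{aligned}$$
The main term is at least a positive constant times $\varepsilon$. Choosing first $t$ and then $\tau$ small, we obtain a positive lower bound. By Lemma 2.4(b), (P2) holds for all norms of $\mathcal U$ near $N'$.

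If $N\in\mathcal Q$, then $\eta(t)=O(t)$. So we may take $t=\sigma\varepsilon$ and $\tau=\sigma t$, with $\sigma$ independent of $\varepsilon$. On $\{|x|=1\}$ the mapping $\nabla H$ is bounded and has Lipschitz constant $O(1/\tau)$. By homogeneity, $J_{N'}$ has Lipschitz constant $O(1+\varepsilon/\tau)=O(\sigma^{-2})$. Also $\Delta_{N'}\ge\frac12\Delta_N$. Hence $N'\in\mathcal Q_B$ with $B$ independent of $\varepsilon$.

*Condition* (P3). Put $N_e(x)=\min_sN(x+se)$ and $N'=\max\{N,(1+\varepsilon)N_e\}$. Again $N\le N'\le(1+\varepsilon)N$. Let $p\in A_m$ satisfy $\langle e,J_Np\rangle=0$, and put $g=\nabla N(p)$. Then $N_e\ge g$ and $N_e(p)=N(p)=g(p)$. For $|u-p|\le2t$ we have $N(u)-g(u)=O(t)$. So for small $t$, independent of $p$,
$$N'(u)=(1+\varepsilon)N_e(u)\qquad(|u-p|\le2t). \tag{2.6}$$
In particular, $\Delta_{N'}(p,p+2te)=0$.

Let $u$ be as in (P3), and let $u'$ minimize $N$ on $u+\mathbb Re$. Then $|u'-p|\ge t/m$. By (2.6) and uniform convexity,
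$$\Delta_{N'}(p,u)\ge\Delta_N(p,u')\ge c>0,$$
with $c$ independent of $p$ and $u$. For $M\in\mathcal U$, (2.1), (2.2) and (2.5) give
$$\phi_M(p,u)-\phi_M(p,p+te)\ge2\Delta_M(p,u)-2\Delta_M(p,p+2te)\ge2c-O(\rho(M,N')).$$
Thus (P3) holds when $\varepsilon$ is small and the radius of $O$ is at most a small multiple of $c$.

If $N\in\mathcal Q$, then $N(u)-g(u)=O(t^2)$. So $t$ can be a constant multiple of $\sqrt\varepsilon$, and $c$ a constant multiple of $\varepsilon$. Lemma 2.5 applies as before. □

## 3. Main results

We begin with the existence of faceted norms.

**Theorem 3.1.** *Let $E$ be a separable, uniformly convex and uniformly smooth Banach space with $\dim E\ge3$. Then the faceted norms form a residual, hence dense, subset of $\mathcal N$.*

*Proof.* By Lemmas 2.4(a) and 2.7, each of the countably many conditions holds on the intersection of $\mathcal U$ with a dense open set. Moreover, $\mathcal U$ is residual. □

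**Theorem 3.2.** *Let $(E,|\cdot|)$ be a separable Hilbert space with $\dim E\ge3$. Let $\omega:(0,2]\to[1,\infty)$ be nonincreasing, with $\omega(t)\to\infty$ as $t\to0$. Then every neighbourhood of $|\cdot|$ contains a faceted norm such that*
$$\frac{t^2}{8\,\omega(t)}\le\Delta(x,y)\le8\,t^2\omega(t)\qquad(|x|,|y|\le1,\ t=|x-y|>0). \tag{3.1}$$

*Proof.* Replacing $\omega$ by a smaller function, assume that $\omega(t)\le2/\sqrt t$. Then (3.1) implies membership of $\mathcal U$. Enumerate the conditions of Definition 2.6, and fix numbers $4=b_0<b_1<\dots<8$. Let $N_0=|\cdot|$, and let $O_0$ be an open ball about $N_0$ inside the given neighbourhood.

Suppose that $N_j\in\mathcal Q$ satisfies (3.1) with $b_j$ in place of $8$, and that $O_j$ is an open ball about $N_j$. Let $B$ be the constant of Lemma 2.7 for $N_j$ and condition number $j+1$. Choose $t_0$ with $\omega(t_0)\ge B$. For $t\le t_0$, every norm in $\mathcal Q_B$ satisfies (3.1) with the constant $b_{j+1}$. For $t\ge t_0$, so does every norm in a small neighbourhood $V\subset O_j$ of $N_j$.

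Apply Lemma 2.7 to $V$ and pick $N_{j+1}\in O\cap\mathcal Q_B$. Let $O_{j+1}$ be an open ball about $N_{j+1}$, of radius at most $2^{-j}$, whose closure lies in $O$.

The norms $N_j$ converge. Their limit lies in every $O_j$ and satisfies (3.1), so it is faceted. □

For $\omega(t)=1+\log(2/t)$, this norm is $p$-uniformly convex for every $p>2$ and $q$-uniformly smooth for every $q\in(1,2)$. Example 3 shows that the rigidity results below fail for norms satisfying (3.1) with bounded $\omega$.

**Theorem 3.3.** *Let the norm of $E$ be faceted, and let $\Omega\subset E$ be open. Suppose that $T:\Omega\to E$ satisfies $\phi(Tx,Ty)\le k\phi(x,y)$ for some $k>0$ and all $x,y\in\Omega$. Then, for each $r>0$, the restriction of $T$ to each connected component of $\Omega\cap S_r$ is constant or a scalar multiple of the identity.*

*Proof.* By (2.1) and uniform convexity, $T$ is continuous.

First let $a,b\in D$ be linearly independent. Suppose that the arc $\Gamma=S_r\cap(0,\infty)\cdot[a,b]$, with endpoints $a'=ra/\|a\|$ and $b'=rb/\|b\|$, lies in $\Omega$. With $\Sigma$ as in (P1), we claim that
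$$\|Ta'\|=\|Tb'\|,\qquad\text{and}\qquad Ta'=Tb'\ \text{ if }\ Ta'\notin\Sigma. \tag{3.2}$$

Apply (P1) with $m>kr^2$. List in order the points $rv_i$ and the midpoints between them as $x_0,\dots,x_{2K}$. By (i) and the compactness of $\Gamma$, they lie in $\Omega$ for large $m$. Moreover, $x_0\to a'$ and $x_{2K}\to b'$ as $m\to\infty$. Two consecutive points consist of a vertex $y$ and a midpoint $y'$. By (2.1), (2.2) and (ii),
$$2\Delta(Ty,Ty')\le k\phi(y,y')\le2kr^2\delta/m<2\delta .$$
Now (iii) gives $\bigl|\|Tx_0\|-\|Tx_{2K}\|\bigr|\le2/m$. Letting $m\to\infty$ proves the first part of (3.2).

If $Ta'$ lies outside the closed set $\Sigma$, then $|Tx_0|\le m-2$ and $\operatorname{dist}(Tx_0,\Sigma)\ge4/m$ for large $m$. Induction with (iii) gives $|Tx_j-Tx_0|\le j/(mK)\le2/m$ for all $j$. This proves the second part.

Next let $x\in\Omega\cap S_r$, and let $y\ne x$ be a point of $S_r$ close to $x$. Approximate $x/|x|$ and $y/|y|$ by $a,b\in D$. By (3.2) and continuity, $\|Ty\|=\|Tx\|$. If $Tx\notin\mathbb Rx$, then $Tx$ has positive distance from a sufficiently narrow double cone about $\mathbb Rx$, and (3.2) gives $Ty=Tx$. Thus $\|T(\cdot)\|$ is locally constant on $\Omega\cap S_r$. Also, on $S_r$ the mapping $T$ is constant near each point $x$ with $Tx\notin\mathbb Rx$.

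Let $G$ be a component of $\Omega\cap S_r$. If $Tx=\lambda(x)x$ for all $x\in G$, then $\lambda$ is continuous and has constant modulus, so it is constant. Otherwise $u=Tx_0\notin\mathbb Rx_0$ for some $x_0\in G$. Then $\{x\in G\setminus\mathbb Ru:Tx=u\}$ is nonempty, open and closed in $G\setminus\mathbb Ru$. Now $G$ is a connected manifold modelled on a space of dimension at least two, and $G\cap\mathbb Ru$ has at most two points. So $G\setminus\mathbb Ru$ is connected and dense in $G$. Hence $T=u$ on $G$. □

**Corollary 3.4.** *Let the norm of $E$ be faceted, and let $C$ be $E$ or a closed ball about the origin. Let $T:C\to C$ be ϕ-asymptotically nonexpansive. Then $T$ is constant or a multiple of the identity on each sphere $S_r\subset C$. The set $F(T)$ is $E$, a ball about the origin, or a subset of a ray from the origin.*

*Proof.* For the first assertion, apply Theorem 3.3 to $TP$. Here $P$ is the radial retraction onto $C$ from Example 1, or the identity if $C=E$.

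Suppose that $F(T)\ne\emptyset$. By Lemma 2.1 it is closed and convex. The mapping $T$ is the identity on every sphere that meets $\operatorname{int}F(T)$. So if this interior is nonempty, $F(T)$ is $E$ or a ball about the origin.

Otherwise $F(T)$ contains no sphere of positive radius, and $T$ is constant on the sphere through each fixed point. For $p,q\in F(T)$ and $e\in S_1$, apply (1.1) to $\|p\|e$ and $\|q\|e$ and let $n\to\infty$. This gives $\phi(p,q)\le(\|p\|-\|q\|)^2$. By (2.3), $p$ and $q$ lie on one ray. □

We turn to the class of mappings in Theorem ZS.

**Theorem 3.5.** *Let the norm of $E$ be faceted, and let $C\subset E$ be closed and convex. Let $T:C\to C$ be a continuous quasi-ϕ-asymptotically nonexpansive mapping satisfying* (L), *and put $F=F(T)$. Assume either that $F$ has an interior point, or that $F$ meets $\operatorname{int}C$ and* (H) *holds. Then one of the following is true:*

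- (a) *$F$ lies on a line through the origin;*
- (b) *$F$ has an interior point, and $\|\cdot\|$ is locally constant on $\partial F\cap\operatorname{int}C$.*

*Proof.* By Lemmas 2.1 and 2.3, in either case $F$ is closed and convex, $F$ meets $\operatorname{int}C$, and (H) holds. Applying (H) to the points $T^jx$, we see that
$$\text{a closed convex set containing }T^nx\text{ for all large }n\text{ meets }F. \tag{3.3}$$
Also
$$\limsup_n\phi(q,T^nx)\le\phi(q,x)\qquad(q\in F,\ x\in C). \tag{3.4}$$
Assume that (a) fails. We prove (b) in four steps. In this proof, $B(p,r)$ is a closed ball for $|\cdot|$.

**Step 1.** For $p\in F$ and $g\in E^*$, define the slope
$$\operatorname{sl}(p,g)=\inf\{s\ge0:\ g(z-p)\le s|z-p|\text{ for all }z\in F\}.$$
It is positively homogeneous and $1$-Lipschitz in $g$. With $\kappa=1/(3L)$, we show that
$$\operatorname{sl}(p,g)\ge\kappa-2|g(p)|/|p|\qquad(0\ne p\in F\cap\operatorname{int}C,\ |g|=1). \tag{3.5}$$

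Fix such a point $p$, and $r>0$ with $B(p,2r)\subset C\setminus\{0\}$. Let $|\ell|=1$ and $\ell(p)=0$, and suppose that $\ell(q)>0$ for some $q\in F$. Take $g\in D^*$ close to $\ell$ with $g(p)<0<g(q)$. The function
$$h(s)=\operatorname{dist}(p,F\cap\{g\ge s\}),\qquad g(p)\le s\le g(q),$$
is convex and nondecreasing, and it vanishes at $g(p)$. The segment $[p,q]$ shows that $h(0)<r$ when $g$ is close enough to $\ell$.

Apply (P2) to $g$ with $m$ so large that $B(p,2r)\subset A_m$, $|q|\le m$, $g(q)\ge1/m$, $m\ge3(L+1)$, $3/m<r$ and $g(p)<-2/m$. Let $p'$ be the point of $F\cap\{g\ge-2t\}$ nearest to $p$. Choose $w$ with $|w|=g(w)=1$, and put $x=p'+3tw$. Then $x\in B(p,2r)$ and $g(x)\ge t$. By (L),
$$|T^nx-p'|\le3Lt,\qquad|T^nx-x|\le mt .$$
So (P2) and (3.4) give $g(T^nx)>-t$ for all large $n$. By (3.3), some $z\in F$ satisfies $g(z)\ge-t$ and $|z-p'|\le3Lt$. Hence $h(-t)\le h(-2t)+3Lt$. By convexity,
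$$\frac{|p'-p|}{g(p'-p)}\le\frac{h(-2t)}{-2t-g(p)}\le\frac{h(-t)-h(-2t)}t\le3L .$$
Thus $\operatorname{sl}(p,g)\ge\kappa$. Letting $g\to\ell$ gives $\operatorname{sl}(p,\ell)\ge\kappa$.

We have shown that $\operatorname{sl}(p,\cdot)$ takes no value in $(0,\kappa)$ on the set $\{\ell:|\ell|=1,\ \ell(p)=0\}$. This set is connected because $\dim E\ge3$. The slope is not identically zero on it, since $F\not\subset\mathbb Rp$. Therefore $\operatorname{sl}(p,\ell)\ge\kappa|\ell|$ whenever $\ell(p)=0$.

Finally, any $g$ with $|g|=1$ lies within $\beta=|g(p)|/|p|$ of a functional vanishing at $p$. So $\operatorname{sl}(p,g)\ge\kappa(1-\beta)-\beta$, which proves (3.5).

**Step 2.** Since $F$ is convex and $F\ne\{0\}$, we can fix $p\ne0$ in $F\cap\operatorname{int}C$. We show that either $F$ has an interior point, or $F$ lies in a closed hyperplane $\{\nu=1\}$ and contains all points of that hyperplane near $p$.

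Let $|u-p|\le\eta$ with $\eta$ small. By reflexivity, the convex function
$$z\mapsto\operatorname{dist}(z,\mathbb Ru)+\tfrac\kappa2|z-p|$$
has a minimizer $z$ on $F$. Comparison with $p$ gives $\operatorname{dist}(z,\mathbb Ru)\le\eta$ and $|z-p|\le2\eta/\kappa$. For small $\eta$, both $z$ and $u$ lie in $B(p,|p|/2)\cap\operatorname{int}C$.

Suppose that $z\notin\mathbb Ru$. By the subdifferential sum rule, some subgradient $g$ of $\operatorname{dist}(\cdot,\mathbb Ru)$ at $z$ satisfies $\operatorname{sl}(z,-g)\le\kappa/2$. Such a subgradient has $|g|=1$ and $g(z)=\operatorname{dist}(z,\mathbb Ru)\le\eta$. For small $\eta$ this contradicts (3.5). Hence $z$ is a multiple of $u$, necessarily a positive one. Thus
$$\text{every }u\text{ near }p\text{ has a positive multiple in }F. \tag{3.6}$$
Applying this to $u=p+sv$, with $v\in E$ arbitrary and $s>0$ small, we obtain
$$E=[0,\infty)\cdot(F-p)+\mathbb Rp. \tag{3.7}$$

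Let $Y$ be the linear span of $F-F$. If $p\in Y$, then $p$ is a positive multiple of $f_1-f_2$ for some $f_1,f_2\in F$. Put $o=\frac12p+\frac14(f_1+f_2)$. The closed convex set $F-o$ contains $\frac12(F-p)+[-\frac14,\frac14](f_1-f_2)$, so it is absorbing by (3.7). By Baire's theorem, $o\in\operatorname{int}F$.

If $p\notin Y$, then $E=Y\oplus\mathbb Rp$, and there is a linear functional $\nu$ equal to $1$ on $F$. By (3.6), $\nu$ is positive near $p$, so it is continuous. By (3.6) again, $F$ contains every $u$ near $p$ with $\nu(u)=1$.

**Step 3.** Let $0\ne p_0\in F\cap\operatorname{int}C$. Let $\mu$ be a continuous convex function on $E$ with $\mu\le1$ on $F$ and $\mu(p_0)=1$. Suppose that $F$ contains all points of $\{\mu=1\}$ near $p_0$, and that $\mu$ has a Fréchet derivative $\nu\ne0$ at $p_0$. We show that $Jp_0\in\mathbb R\nu$.

Suppose not. Choose $w$ with $\nu(w)=1$, and $\theta>0$ with
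$$4\theta<\operatorname{dist}(\nu,\mathbb RJp_0),\qquad24(L+1)|w|\theta\le1 .$$
By Lemma 2.2 there is a ball $U=B(p_0,r)\subset C\setminus\{0\}$ on which all subgradients of $\mu$ lie within $\theta/2$ of $\nu$. We may assume that $U\cap\{\mu=1\}\subset F$. In $U$, the function $\mu$ increases along $w$ at rate at least $1/2$. Moving along $w$ therefore defines a continuous mapping $\pi$, from a smaller open ball $U'$ about $p_0$ into $U\cap\{\mu=1\}$, with
$$x-\pi(x)\in\mathbb Rw,\qquad|x-\pi(x)|\le2|w|\,|\mu(x)-1|. \tag{3.8}$$

Take a small vector $v\notin\operatorname{span}\{p_0,w\}$. Then the path $\gamma(s)=\pi(p_0+sv)$, $0\le s\le1$, lies in $U'$. Its endpoints $p_0$ and $p_1$ are linearly independent, and hence so are $Jp_0$ and $Jp_1$. Put $j=Jp_0+Jp_1$. If $v$ is small enough, the norm of $\nu$ on $\ker j$, which equals $\operatorname{dist}(\nu,\mathbb Rj)$, exceeds $2\theta$.

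The unit sphere of $\ker j$ is connected, so it has a nonempty relatively open subset on which $\theta<\nu<2\theta$. The functional $Jp_0$ does not vanish identically on that subset, and $Jp_1=-Jp_0$ on $\ker j$. After a small perturbation we obtain $e\in D$ with
$$\theta<\nu(e)<2\theta,\qquad\langle e,Jp_0\rangle\langle e,Jp_1\rangle<0 .$$

Apply (P3) to $e$ with $m$ large. By Lemma 2.4(b), $\langle e,J_Np_0\rangle$ and $\langle e,J_Np_1\rangle$ also have opposite signs. So some point $p$ of the path satisfies $\langle e,J_Np\rangle=0$. For large $m$ we have $p\in A_m$ and $x=p+te\in U'$. The bound on the subgradients gives $0\le\mu(x)-1\le3\theta t$. By (L) and (3.8),
$$|T^nx-x|\le(L+1)|x-\pi(x)|\le t/4 .$$
Since $p\in F$, (P3) and (3.4) give $\operatorname{dist}(T^nx-p,\mathbb Re)<t/m$ for all large $n$. By (3.3) there is $z\in F$ with
$$|z-x|\le t/4,\qquad z=p+se+y,\qquad|y|\le t/m .$$
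For $m\ge4$ this forces $s\ge t/2$. The subgradient inequality at $p$ now gives
$$\mu(z)\ge1+\frac t2\cdot\frac\theta2-\Bigl(|\nu|+\frac\theta2\Bigr)\frac tm>1$$
for large $m$. This contradicts $z\in F$.

**Step 4.** In the hyperplane case of Step 2, Step 3 applies with $\mu=\nu$ at every point of the hyperplane near $p$. All these points would then lie on the line $\mathbb RJ^{-1}\nu$, which is impossible. So $F$ has an interior point $o$.

Let $\mu(x)$ be the Minkowski functional of $F-o$, evaluated at $x-o$. Then $\partial F=\{\mu=1\}$. By Lemma 2.2 and homogeneity, $\mu$ has a nonzero Fréchet derivative at a dense set of points of $\partial F$. By Step 3, for a dense set of points $p\in\partial F\cap\operatorname{int}C$, the functional $Jp$ attains its maximum or its minimum over $F$ at $p$. Since $J$ is continuous, this holds for all $p\in\partial F\cap\operatorname{int}C$.

Fix a point of $\partial F\cap\operatorname{int}C$. Any nearby point of $\partial F$ can be joined to it by a planar Lipschitz path $\gamma$ in $\partial F\cap\operatorname{int}C$: project the segment between them onto $\partial F$ from $o$. For each $s$, the function $s'\mapsto\langle\gamma(s'),J\gamma(s)\rangle$ has an extremum at $s'=s$. Hence, almost everywhere,
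$$\frac d{ds}\|\gamma(s)\|^2=2\langle\gamma'(s),J\gamma(s)\rangle=0 .$$
So the norm is constant along $\gamma$, and (b) follows. □

**Corollary 3.6.** *Let the norm of $E$ be faceted. For a nonempty closed convex set $F\subset E$, the following are equivalent:*

- (a) *$F$ is $E$, a ball about the origin, or a subset of a line through the origin;*
- (b) *there is a constant $R$ with $\|x-\Pi_Fx\|\le R\operatorname{dist}(x,F)$ for all $x\in E$;*
- (c) *$F=F(T)$ for some continuous quasi-ϕ-asymptotically nonexpansive mapping $T:E\to E$ satisfying* (L) *and* (H).

*If $F$ has an interior point,* (H) *may be omitted from* (c).

*Proof.* By the triangle inequality, (b) says exactly that $\Pi_F$ satisfies (L). So (a) implies (b) by Examples 1 and 2, and (b) implies (c) with $T=\Pi_F$.

Assume (c). By Theorem 3.5, we may suppose that $F\ne E$ has an interior point $o$ and that the norm is locally constant on $\partial F$. Fix $p\in\partial F$ and put $r=\|p\|$. Let $Z$ be any affine plane through $o$ and $p$. The boundary component of the planar convex set $F\cap Z$ that contains $p$ lies in $S_r$, so it is bounded. Therefore $F\cap Z$ is compact, and its whole boundary lies in $S_r$.

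Thus every ray from $o$ leaves $F$ at a point of $S_r$. Strict convexity gives $\|o\|<r$, so each such ray meets $S_r$ only once. Hence $F=\{x:\|x\|\le r\}$. The last assertion follows from Lemma 2.3. □

**Corollary 3.7.** *In Theorem ZS, let the norm be faceted and let $C$ be a closed ball about the origin. Suppose that $F$ has an interior point, or that every $T_i$ satisfies* (H). *Then $F$ is a ball about the origin or a subset of a line through the origin.*

*Proof.* Let $P$ be the radial retraction onto $C$. Then $(T_iP)^n=T_i^nP$ and $F(T_iP)=F(T_i)$. By Example 1 and Lemma 2.3, each $T_iP$ is as in Corollary 3.6(c). So each $F(T_i)$ has one of the stated forms, and the same is true of their intersection. □

**Remark 3.8.** Some restriction on the norm is necessary. Besides the norms of Example 3, the usual norms of $L^p$, $1<p<\infty$, are not faceted. Indeed, the mapping $Tx=\max(x,-x)$ is nonexpansive there and satisfies $\phi(Tx,Ty)\le\phi(x,y)$, and its fixed point set is the positive cone.

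**Remark 3.9.** Condition (L) cannot be removed from Theorem 3.5, because for $C=E$ every $\Pi_F$ satisfies the other hypotheses. So our results do not restrict convergence theorems that assume no Lipschitz condition, such as [2, Theorem 3]. We do not know whether (H) can be removed when $T$ is uniformly Lipschitzian and $F(T)$ has empty interior, or whether separability is needed.

## References

[1] Ya. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 15–50.

[2] P. K. Anh and D. V. Hieu, *Parallel and sequential hybrid methods for a finite family of asymptotically quasi ϕ-nonexpansive mappings*, arXiv:1510.08165.

[3] E. Asplund, *Averaged norms*, Israel J. Math. **5** (1967), 227–233.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

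[5] S. F. Bellenot, *Banach spaces with trivial isometries*, Israel J. Math. **56** (1986), 89–96.

[6] M. Fabian, L. Zajíček, and V. Zizler, *On residuality of the set of rotund norms on a Banach space*, Math. Ann. **258** (1982), 349–351.

[7] K. Goebel and W. A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc. **35** (1972), 171–174.

[8] K. Jarosz, *Any Banach space has an equivalent norm with trivial isometries*, Israel J. Math. **64** (1988), 49–56.

[9] T. H. Kim and H. K. Xu, *Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups*, Nonlinear Anal. **64** (2006), 1140–1152.

[10] V. Klee, *Some new results on smoothness and rotundity in normed linear spaces*, Math. Ann. **139** (1959), 51–63.

[11] S. Matsushita and W. Takahashi, *A strong convergence theorem for relatively nonexpansive mappings in a Banach space*, J. Approx. Theory **134** (2005), 257–266.

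[12] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

[13] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[14] T. Zamfirescu, *The curvature of most convex surfaces vanishes almost everywhere*, Math. Z. **174** (1980), 135–139.

[15] H. Zhang and Y. Su, *Strong convergence of modified hybrid algorithm for quasi-ϕ-asymptotically nonexpansive mappings*, Commun. Korean Math. Soc. **24** (2009), 539–551.
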